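\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\hP}{\widehat{\mathbb P}}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\hN}{\widehat N}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\CS}{C_{\mathcal S}^-}
\newcommand{\eps}{\varepsilon}

\title{Contrastive Pseudo-Counts: Nearly Minimax-Optimal\\ Contrastive Learning in Online Reinforcement Learning}
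\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive learning can supply the representation that an agent needs to explore a low-rank Markov decision process (MDP), but the known sample complexity bounds are far from the known lower bounds. We close this gap up to logarithmic factors. For horizon $H$, rank $d$, $A$ actions, per-step rewards in $[0,1]$ and a class $\cF$ of candidate transitions for each step, we give an algorithm that finds an $\eps$-optimal policy in $\widetilde\cO(H^4dA\log|\cF|/\eps^2)$ episodes, with no burn-in term. It alternates contrastive loss minimization with value iteration, and its sample complexity does not depend on the negative sampling distribution. The bound improves on the best earlier ones known to us, including those that use posterior sampling. We prove that every algorithm needs $\widetilde\Omega(H^4dA\log|\cF|/\eps^2)$ episodes. Under the stronger normalization used for Contrastive UCB, both bounds hold with $\sqrt d$ in place of $d$. The upper bound extends to zero-sum Markov games.
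\end{abstract}

\section{Introduction}

An agent in a large state space has to learn a representation from the same data that it uses the representation to collect. A common approach in reinforcement learning (RL) trains the representation to distinguish observed transitions from artificial ones. \citet{qiu} analyzed this approach in MDPs with low-rank transitions. Their algorithm, Contrastive UCB, finds an $\eps$-optimal policy after
\begin{equation}\label{eq:old}
\widetilde\cO\left(\Big(\frac{H^4d^4A+H^4d^3A^2+H^6d^2A}{(\CS)^2}+H^6d^3\Big)\frac{\log|\cF|}{\eps^2}\right)
\end{equation}
rounds of $H$ episodes each, where $\CS$ is a lower bound on the negative sampling density. Likelihood-based methods have since lowered these exponents, but they do not meet the known lower bound. This leaves the following question:
\begin{center}
\emph{How many episodes does a low-rank MDP require,\\ and does contrastive learning suffice to attain that number?}
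\end{center}
There are two obstacles. First, the usual elliptical bonus is analyzed once in the learned features and once in the true ones, and each pass costs factors of $d$ and $A$. Second, the usual algorithms take their random actions at a step chosen before the episode starts, although the step at which the model is uncertain depends on the trajectory.

We address both with a pseudo-count. A transition is called novel when its predicted density is large relative to the predicted density of the earlier experiments. The agent plans to reach a novel transition and takes one uniform action when it first sees one. A weighted Hellinger inequality shows that the model is accurate for all policies once novel transitions are hard to reach.

\medskip\noindent\textbf{Contribution.}
First, we prove an upper bound of $\widetilde\cO(H^4CA\log|\cF|/\eps^2)$ episodes, where $C$ is the pushforward coverability coefficient (Theorem~\ref{thm:main}). Every rank-$d$ MDP has $C\le d$, and the assumptions of \citet{qiu} give $C\le\sqrt d$. Second, we prove a lower bound that matches in $H$, $C$, $A$, $\log|\cF|$ and $\eps$ simultaneously, up to logarithmic factors (Theorem~\ref{thm:lower}). Third, we carry the upper bound over to zero-sum Markov games (Theorem~\ref{thm:mg}).

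\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Work & Estimation & Episodes, divided by $\log|\cF|/\eps^2$\\
\midrule
\citet{uehara} & maximum likelihood & $H^7d^4A^2$\\
\citet{cheng} & maximum likelihood & $H^5d^2A(d^2+A)$\\
\citet{huang} & maximum likelihood & $H^5d^3A^2$\\
\citet{mops} & optimistic posterior sampling & $H^5dA$\\
Theorems \ref{thm:main} and \ref{thm:lower} & contrastive loss & $H^4dA$ (upper and lower)\\
\bottomrule
\end{tabular}
\caption{Bounds for low-rank MDPs, without logarithmic factors. Bounds stated for total reward at most one are multiplied by $H^2$. The first row is the episodic form reported by \citet{huang}.}
\label{tab}
\end{table}

\medskip\noindent\textbf{Related Work.}
Representation learning in low-rank MDPs by maximum likelihood goes back to \citet{flambe}; Table~\ref{tab} lists later bounds. \citet{huang} also weaken the planning oracle, a question that we do not address. The smallest earlier bound that we know is that of \citet{mops}. For total reward at most one it reads $\cO(H^2dA\log|\mathcal M|/\eps^2)$, where $\mathcal M$ is a class of complete models. In the present setting $\mathcal M=\cF^H$, which gives the entry in the table. Their algorithm samples from a posterior tilted by the optimal value of each model. \citet{cheng} prove a lower bound of $\widetilde\Omega(HdA/\eps^2)$. Even after multiplication by $H^2$, it is smaller than ours by a factor of $H\log|\cF|$. Contrastive estimation for this problem is also studied by \citet{zhang}, and low-rank Markov games by \citet{ni}.

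Several of our ingredients come from earlier work. Pushforward coverability is the online form of a condition of \citet{xie}. The closest precursor of our bonus is the pushforward exploration objective of \citet{amortila}, which also divides a transition density by an occupancy density. Experimenting upon arrival at an unknown state is the idea of \citet{kearns}, and counts derived from density models appear in \citet{bellemare}. It is well known that contrastive estimation approaches maximum likelihood as the number of negatives grows \citep{gutmann,ma}; we prove the finite-sample form that we need. Lemma~\ref{lem:chain}(a) is a version of Hellinger subadditivity \citep{jayram,foster}, and part (b) is in the spirit of \citet{kabanov}. Our hard instances are assembled from bandit problems with expert advice, for which see \citet{ito} and \citet{chase}.

\section{Preliminaries}

\noindent\textbf{Single-Agent MDP.}
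An episodic MDP has a state space $\cS$ with a $\sigma$-finite base measure, an action set $\cA$ of size $A$, a horizon $H$ and a fixed initial state $s_1$. Write $z=(s,a)$. The transition densities $\PP_h(s'|z)$ are unknown. As in \citet{qiu}, the rewards $r_h(z)\in[0,1]$ are known. A policy $\pi$ may be randomized and history-dependent. It induces a law $\PP^\pi$ on trajectories $(z_1,\dots,z_H,s_{H+1})$ and has value $V^\pi=\EE^\pi\sum_hr_h(z_h)$. It is $\eps$-optimal if $V^\pi\ge\sup_{\pi'}V^{\pi'}-\eps$. Hats denote the same objects in an estimated model. We write $\TV(P,P')=\sup_E|P(E)-P'(E)|$.

It is convenient to add a step $0$, with a single pair $z_0$ that leads to $s_1$. Densities at step $1$ are taken with respect to the point mass at $s_1$, so that $\PP_0(s_1|z_0)=\hP_0(s_1|z_0)=1$.

\medskip\noindent\textbf{Zero-Sum Markov Game.}
In a Markov game a second player chooses $b$ from a set $\cB$ of size $B$, we write $z=(s,a,b)$, and rewards lie in $[-1,1]$. A policy pair $(\pi,\nu)$ is an $\eps$-approximate Nash equilibrium if $\sup_{\pi'}V^{\pi',\nu}-\inf_{\nu'}V^{\pi,\nu'}\le\eps$.

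\medskip\noindent\textbf{Low-Rank Transition Kernel.}
The following structure applies to both models.

\begin{assumption}[Low Rank]\label{as:rank}
There are unknown $\mathbb R^d$-valued maps $\phi_h^*,\psi_h^*$ such that $\PP_h(s'|z)=\psi_h^*(s')^\top\phi_h^*(z)$ for all $h\in[H]$.
\end{assumption}

Two normalizations are in use, and both require $\|\phi_h^*(z)\|_2\le1$. The \emph{standard normalization} \citep{flambe} adds $\|\int\psi_h^*(s)y(s)\dd s\|_2\le\sqrt d$ for all $y:\cS\to[0,1]$. The stronger \emph{pointwise normalization} \citep{qiu} adds $\|\psi_h^*(s)\|_2\le\sqrt d$ and $\mathrm{Vol}(\cS)\le1$. Our upper bound uses the rank only through the next quantity.

\begin{definition}[Pushforward Coverability]\label{def:cov}
The model is \emph{$C$-coverable} if for each $h\in[H]$ there is a function $\mu_h$ with $\int\mu_h\le C$ such that, for every $z$, $\PP_{h-1}(\cdot|z)\le\mu_h$ almost everywhere.
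\end{definition}

Assumption~\ref{as:rank} alone allows $C=d$, and the pointwise normalization allows $C=\sqrt d$ (Lemma~\ref{lem:cov}).

\section{Contrastive Learning for Single-Agent MDP}

\subsection{Algorithm}

\begin{algorithm}[t]
\caption{Contrastive Pseudo-Counts}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\alpha,\delta\in(0,1)$. Set the parameters by \eqref{eq:par}, and $\cD_h=\emptyset$ for $h\in[H]$.
\For{$k=1,2,\dots$}
\State For each $h\in[H]$, fit $\hP_h^k$ to $\cD_h$ by \eqref{eq:loss} and \eqref{eq:norm}.
\State Form the pseudo-counts \eqref{eq:count}. For $i=0,\dots,I-1$, run the value iteration \eqref{eq:vi}.
\State \textbf{If} $Q_0^{k,i}(z_0)\le2^i\eta$ for all $i$, \textbf{return} $\hP=\hP^k$.
\State Pick $i_k$ with $Q_0^{k,i_k}(z_0)>2^{i_k}\eta$. Let $\chi^k=\chi^{k,i_k}$, and let $\pi^k$ be greedy for $Q^{k,i_k}$.
\State Follow $\pi^k$ until the first $h\in[H]$ with $\chi_h^k(z_{h-1}^k,s_h^k)=1$. Call it $\tau_k$ ($\infty$ if there is none).
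\State If $\tau_k\le H$, take a uniform action at step $\tau_k$ and observe the next state.
\State For each $h\le\min\{\tau_k,H\}$, add $(z_h^k,s_{h+1}^k)$ and $m$ fresh negatives to $\cD_h$.
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Algorithmic Framework.}
Algorithm~\ref{alg} learns a model to a prescribed accuracy $\alpha$ without using the rewards. Let $I$ be the least positive integer with $2^{1-I}\sqrt I\le\alpha$, and set
\begin{equation}\label{eq:par}
\eta=2^{-I},\qquad\theta=\eta/56,\qquad\iota=\log(3H|\cF|/\delta),\qquad\kappa=36HA\iota/\theta.
\end{equation}
Episode $t$ contains at most one uniform action, which we call its \emph{probe}. A rule $\chi^t_h(z_{h-1},s_h)\in\{0,1\}$ determines the step $\tau_t$ of the probe. The pseudo-count is the current model's estimate of the total density of earlier probes at step $h$:
\begin{equation}\label{eq:count}
\hN_h^k(s)=\sum_{t<k:\ \tau_t\ge h}\hP_{h-1}^k(s|z_{h-1}^t)\,\chi_h^t(z_{h-1}^t,s).
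\end{equation}
A transition $(z,s)$ into step $h$ is \emph{novel at level $i$} if
\[
\chi_h^{k,i}(z,s):=\one\big\{\hN_h^k(s)<2^i\kappa\,\hP_{h-1}^k(s|z)\big\}
\]
equals one. The bonus is the predicted probability that the next transition is novel. Starting from $Q_H^{k,i}=0$, we compute for $h=H,\dots,1$
\begin{equation}\label{eq:vi}
\begin{aligned}
\beta_{h-1}^{k,i}(z)&=\int\hP_{h-1}^k(s|z)\chi_h^{k,i}(z,s)\dd s,\\
Q_{h-1}^{k,i}(z)&=\min\Big\{1,\ \beta_{h-1}^{k,i}(z)+\int\hP_{h-1}^k(s|z)\max_aQ_h^{k,i}(s,a)\dd s\Big\}.
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Dataset for Contrastive Learning.}
Each observed transition $(z,s')$ is stored with $m$ independent negatives $s_1^-,\dots,s_m^-$ drawn from a known density $q$. Drawing them requires no interaction with the environment.

\begin{assumption}[Function Class]\label{as:class}
We are given an integer $m$ and a finite class $\cF$ of functions $f(z,s')\in[0,m]$ with $\int q(s')f(z,s')\dd s'>0$ for all $z$. For each $h\in[H]$, some $f_h^*\in\cF$ satisfies $\PP_h(s'|z)=q(s')f_h^*(z,s')$.
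\end{assumption}

The class $\{\psi^\top\phi:\psi\in\Psi,\phi\in\Phi\}$ of \citet{qiu} satisfies this with $m=\lceil\sqrt d/\CS\rceil$. Nonnegativity and a positive normalizer are implicit there, since their loss and their normalization step require them.

\medskip\noindent\textbf{Contrastive Loss.}
Let $\widehat f_h^k\in\cF$ minimize the sum over $\cD_h$ of
\begin{equation}\label{eq:loss}
\ell(f)=\log\Big(1+\frac m{f(z,s')}\Big)+\sum_{j=1}^m\log\Big(1+\frac{f(z,s_j^-)}m\Big),
\end{equation}
with ties broken arbitrarily. This is the logistic loss of \citet{qiu}, with $m$ negatives per positive instead of one. The estimated transition is
\begin{equation}\label{eq:norm}
\hP_h^k=\PP_{\widehat f_h^k},\qquad\text{where}\quad\PP_f(s'|z)=\frac{q(s')f(z,s')}{\int q(s)f(z,s)\dd s}.
\end{equation}

\begin{remark}
Each episode uses $H$ loss minimizations and $I=\cO(\log(2/\alpha))$ passes of value iteration in one learned model. As in \citet{qiu}, minimization and integration over the next state are taken to be exact. Our bonus costs more to evaluate than an elliptical one: it needs an integral for each $z$, and each value of \eqref{eq:count} needs $\cO(k^2)$ evaluations of the stored models. The constant $\CS$ affects only computation, through $m$.
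\end{remark}

\subsection{Main Result for Single-Agent MDP Setting}

\begin{theorem}[Sample Complexity]\label{thm:main}
Suppose that the MDP is $C$-coverable and Assumption~\ref{as:class} holds. With probability at least $1-\delta$, Algorithm~\ref{alg} stops after
\[
\cO\Big(\frac{H^2CA}{\alpha^2}\log\frac{3H|\cF|}\delta\,\log^2\frac2\alpha\Big)
\]
episodes and returns a model with $\sup_\pi\TV(\PP^\pi,\hP^\pi)\le\alpha$. In particular, for any $\eps\in(0,H]$, the choice $\alpha=\eps/(2H)$ uses
\[
\cO\Big(\frac{H^4CA}{\eps^2}\log\frac{3H|\cF|}\delta\,\log^2\frac{2H}\eps\Big)
\]
episodes, and for every reward function an optimal policy of $\hP$ is $\eps$-optimal.
\end{theorem}

The algorithm does not need to know $C$. For a general low-rank MDP the bound is $\widetilde\cO(H^4dA\log|\cF|/\eps^2)$. Under the hypotheses that give \eqref{eq:old}, it is $\widetilde\cO(H^4\sqrt dA\log|\cF|/\eps^2)$. The next theorem shows that both are tight up to logarithmic factors, even for a single known reward.

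\begin{theorem}[Lower Bound]\label{thm:lower}
There are absolute constants $c,c_1>0$ with the following property. Let $A\ge2$, $C\ge4$, $H$ and $F$ be integers, put $g=\lceil\log_AC\rceil$, and suppose that $H\ge4g$, $F\ge(HAC)^{c_1}$ and $0<\eps\le H/30$. Then there are a reward function, a class $\cF$ with $|\cF|\le F$, and a family of $C$-coverable MDPs satisfying Assumption~\ref{as:class} with $q\equiv1$, such that any learner using at most
\[
c\,\frac{H^4CA\log F}{g^2\eps^2}
\]
episodes fails, with probability at least $1/2$ on some member of the family, to return an $\eps$-optimal policy. The MDPs satisfy Assumption~\ref{as:rank} with the standard normalization for $d=C$, and with the pointwise normalization for every $d\ge C^2$.
\end{theorem}

\section{Contrastive Learning for Markov Game}

\subsection{Algorithm}

As in \citet{qiu}, the learner controls both players during training. It runs Algorithm~\ref{alg} on the joint action set $\cA\times\cB$ with $\alpha=\eps/(4H)$. It then computes a Nash equilibrium $(\widehat\pi,\widehat\nu)$ of the returned model by backward induction, solving a zero-sum matrix game at each state.

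\subsection{Main Result for Markov Game Setting}

\begin{theorem}[Sample Complexity]\label{thm:mg}
Suppose that the game is $C$-coverable, Assumption~\ref{as:class} holds and $\eps\in(0,H]$. With probability at least $1-\delta$, the pair $(\widehat\pi,\widehat\nu)$ is an $\eps$-approximate Nash equilibrium, and the number of episodes is
\[
\cO\Big(\frac{H^4CAB}{\eps^2}\log\frac{3H|\cF|}\delta\,\log^2\frac{2H}\eps\Big).
\]
\end{theorem}

The corresponding bound of \citet{qiu} is \eqref{eq:old} with $AB$ in place of $A$. We do not claim that the product $AB$ is necessary.

\section{Theoretical Analysis}

This section states the main lemmas and outlines the arguments; the appendices contain the complete proofs. We measure the one-step error by the squared Hellinger distance
\[
e_{h,f}(z)=\frac12\int\Big(\sqrt{\PP_f(s|z)}-\sqrt{\PP_h(s|z)}\Big)^2\dd s\in[0,1],
\]
and write $e_h^k=e_{h,\widehat f_h^k}$ and $e_0^k=0$. The \emph{true count} $N_h^k$ is defined by \eqref{eq:count} with $\PP_{h-1}$ in place of $\hP_{h-1}^k$. Unlike the pseudo-count, it is nondecreasing in $k$.

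\subsection{Analysis for Single-Agent MDP}

\begin{lemma}[Transition Recovery]\label{lem:rec}
With probability at least $1-2\delta/3$, for all $k$ and all $h\in[H]$,
\begin{equation}\label{eq:rec}
\int\Big(\sqrt{N_h^k}-\sqrt{\hN_h^k}\Big)^2\dd s\le8\iota,\qquad\int\hN_h^k(s)\max_ae_h^k(s,a)\dd s\le36A\iota.
\end{equation}
\end{lemma}

To use this lemma, define along a trajectory the ratio
\[
b_h=\kappa\,\hP_{h-1}^k(s_h|z_{h-1})\big/\hN_h^k(s_h),
\]
which lies in $(0,\infty]$ almost surely under the learned model. Novelty at level $i$ means $b_h>2^{-i}$. When we integrate $e_h^k(z_h)/b_h$ over $s_h$ in the learned model, the transition density cancels. Hence \eqref{eq:rec} gives, for every policy $\pi$,
\begin{equation}\label{eq:key}
\hE^\pi\sum_{h=1}^H\frac{e_h^k(z_h)}{b_h}\le\frac1\kappa\sum_{h=1}^H\int\hN_h^k(s)\max_ae_h^k(s,a)\dd s\le\theta.
\end{equation}
Both of the next lemmas follow from this inequality.

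\begin{lemma}[Accuracy]\label{lem:acc}
If \eqref{eq:rec} holds at iteration $k$ and the algorithm returns at that iteration, then $\sup_\pi\TV(\PP^\pi,\hP^\pi)\le\alpha$.
\end{lemma}

\begin{lemma}[Progress]\label{lem:prog}
For an episode $k$ that is played, define
\[
G_k=2^{-i_k}\sum_{h=1}^H\int\big(N_h^{k+1}-N_h^k\big)\,\one\big\{N_h^k<2^{i_k+4}\kappa\mu_h\big\}\dd s\in[0,H].
\]
If \eqref{eq:rec} holds at iteration $k$, then the conditional expectation of $G_k$ at the start of the episode is at least $\theta$.
\end{lemma}

\noindent\textbf{Proof Sketch of Theorem~\ref{thm:main}.}
The true counts only grow, and $G_k$ records their growth below a fixed multiple of $\mu_h$. Therefore $\sum_kG_k=\cO(I\kappa HC)$. By Lemma~\ref{lem:prog}, the algorithm stops within $\cO(I\kappa HC/\theta)$ episodes, and Lemma~\ref{lem:acc} then applies. The coefficient $C$ enters only in this count, and $A$ only through $\kappa$. Appendix~\ref{app:main} gives the details.

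\medskip\noindent\textbf{Proof Sketch of Theorem~\ref{thm:lower}.}
An episode passes through $L\asymp H/g$ decision points. At each one, the agent picks one of about $C$ lanes and either continues or makes a bet that settles its return. In one unknown lane, an unknown expert occasionally identifies a bet with advantage $\gamma\asymp\eps/H$. This happens with probability of order $1/L$, so a good policy must know the lane and the expert at many decision points. A bet carries about $\gamma^2/(LA)$ units of information on a typical expert, so each lane takes about $LA\log F/\gamma^2$ bets to test. There are about $LC$ lanes to test, and an episode allows only one bet. Appendix~\ref{app:lower} proves the bound for arbitrary adaptive learners.

\subsection{Analysis for Markov Game}

\begin{proof}[Proof of Theorem~\ref{thm:mg}]
Every policy pair is a policy on the joint action set, and returns lie in $[-H,H]$. Theorem~\ref{thm:main} therefore bounds the number of episodes and gives $|V^{\pi,\nu}-\widehat V^{\pi,\nu}|\le2H\alpha$ for all $(\pi,\nu)$. For any $\pi'$ and $\nu'$,
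\[
V^{\pi',\widehat\nu}-V^{\widehat\pi,\nu'}\le\widehat V^{\pi',\widehat\nu}-\widehat V^{\widehat\pi,\nu'}+4H\alpha\le\eps.\qedhere
\]
\end{proof}

\section{Conclusion}

In the parameter range of Theorem~\ref{thm:lower}, the minimax sample complexity of low-rank MDPs with a finite class of transitions is $\widetilde\Theta(H^4dA\log|\cF|/\eps^2)$. Contrastive loss minimization and value iteration attain it. The remaining logarithmic factors are open, as is the question of whether $A+B$ can replace $AB$ in zero-sum games.

\appendix

\section{Theoretical Analysis for Single-Agent MDP}

We repeatedly use $x\le2y+2(\sqrt x-\sqrt y)^2$ for $x,y\ge0$. A sum over $h<\tau$ ranges over $h\in[H]$ only. Random processes indexed by episodes are held constant after the algorithm stops.

\subsection{Lemmas}

\begin{lemma}[Contrastive Loss]\label{lem:nce}
Fix $h$, $z$ and $f\in\cF$. If $s'\sim\PP_h(\cdot|z)$ and the negatives are independent draws from $q$, then
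\[
\EE\exp\big((\ell(f_h^*)-\ell(f))/2\big)\le\exp\big(-e_{h,f}(z)/4\big).
\]
\end{lemma}

\begin{proof}
Write $f$ and $f^*$ for $f(z,\cdot)$ and $f_h^*(z,\cdot)$, and put
\[
\rho=\sqrt{\frac{m+f^*}{m+f}},\qquad\Gamma=\frac{m+\sqrt{ff^*}}{\sqrt{(m+f)(m+f^*)}}.
\]
By independence, the expectation equals $(\int q\sqrt{ff^*}\rho)(\int q\rho)^m$. Since $x\le\exp(x-1)$ and $\int q=\int qf^*=1$, it is at most
\[
\exp\Big(\int q\big[(m+\sqrt{ff^*})\rho-(m+f^*)\big]\Big)=\exp\Big(-\int q\,(m+f^*)(1-\Gamma)\Big).
\]
Using $1-\Gamma\ge(1-\Gamma^2)/2$ and $f\le m$, we get
\[
(m+f^*)(1-\Gamma)\ge\frac{m(\sqrt f-\sqrt{f^*})^2}{2(m+f)}\ge\frac14\big(\sqrt f-\sqrt{f^*}\big)^2.
\]
Finally, with $Z=\int qf$ and $e=e_{h,f}(z)$,
\[
\int q\big(\sqrt f-\sqrt{f^*}\big)^2=Z+1-2\sqrt Z(1-e)\ge1-(1-e)^2\ge e.\qedhere
\]
\end{proof}

\begin{lemma}[Comparison of Stopped Trajectories]\label{lem:chain}
Let $\PP$ and $\hP$ be two models with one-step squared Hellinger distances $e_h$. Fix a policy and a time $\tau\in[H]\cup\{\infty\}$ such that $\{\tau\le h\}$ is determined by the history up to $s_h$. Let $P$ and $\widehat P$ be the two laws of the trajectory stopped at $s_\tau$, which is the whole trajectory if $\tau=\infty$.
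\begin{enumerate}
\item[(a)] Every event $E$ satisfies $\widehat P(E)\le2P(E)+16\,\hE\sum_{h<\tau}e_h(z_h)$.
\item[(b)] If $0<W_1\le\dots\le W_H\le1$ and $W_h$ is determined by the history up to $z_h$, then
\[
\TV(P,\widehat P)^2\le8\,\hE[W_H]\cdot\hE\sum_{h<\tau}\frac{e_h(z_h)}{W_h}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho_h=\big(\PP_h(s_{h+1}|z_h)/\hP_h(s_{h+1}|z_h)\big)^{1/2}$ if $h<\tau$, and $\rho_h=1$ otherwise. Put $X_h=\rho_1\cdots\rho_h$ and $\bar e_h=\one\{h<\tau\}e_h(z_h)$. Then $X_H^2$ is the density of the absolutely continuous part of $P$ with respect to $\widehat P$.

Write $\hE_h$ for the expectation given the history up to $z_h$. We have $\hE_h\rho_h=1-\bar e_h$ and $\hE_h\rho_h^2\le1$, so $\hE_h(1-\rho_h)^2\le2\bar e_h$. For $x\in[0,1]$, expanding $1-x\rho_h=(1-x)+x(1-\rho_h)$ gives $\hE_h(1-x\rho_h)^2\le(1-x)^2+2x\bar e_h$. For $x>1$ we have $(1-x\rho_h)_+\le|1-\rho_h|$. Thus
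\begin{equation}\label{eq:step}
\hE_h(1-x\rho_h)_+^2\le(1-x)_+^2+2\bar e_h\qquad\text{for all }x\ge0.
\end{equation}

(a) Let $\mathcal E=\hE\sum_h\bar e_h$. Iterating \eqref{eq:step} with $x=X_{h-1}/2$ gives $\hE(1-X_H/2)_+^2\le1/4+2\mathcal E$. Hence
\[
1-\hE X_H/2\le\sqrt{1/4+2\mathcal E}\le1/2+2\mathcal E.
\]
It follows that $\int(\sqrt{\mathrm dP}-\sqrt{\mathrm d\widehat P})^2=2(1-\hE X_H)\le8\mathcal E$. Now integrate $x\le2y+2(\sqrt x-\sqrt y)^2$ over $E$.

(b) Let $Y_h=(1-X_h)_+^2$, so that $Y_0=0$, and let $W_0=W_1$. By \eqref{eq:step} and the monotonicity of the weights,
\[
\hE_h[Y_h/W_h]\le Y_{h-1}/W_{h-1}+2\bar e_h/W_h.
\]
Therefore $\hE[Y_H/W_H]\le2\,\hE\sum_h\bar e_h/W_h$. The claim follows from
\[
\TV(P,\widehat P)=\hE(1-X_H^2)_+\le2\,\hE\sqrt{Y_H}\le2\sqrt{\hE[W_H]\,\hE[Y_H/W_H]}.\qedhere
\]
\end{proof}

\begin{lemma}[Planning]\label{lem:plan}
Fix $k$ and $i$, and let $\tau$ be the first $h\in[H]$ with $\chi_h^{k,i}(z_{h-1},s_h)=1$. In the model $\hP=\hP^k$, every policy satisfies $\hP^\pi(\tau\le H)\le Q_0^{k,i}(z_0)$. The greedy policy satisfies $\hP^\pi(\tau\le H)\ge Q_0^{k,i}(z_0)/2$.
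\end{lemma}

\begin{proof}
Drop $k$ and $i$. Given a history up to $z_h$ with $\tau>h$, let $U_h$ be the conditional probability that $\tau\le H$. Then $U_H=0$ and
\[
U_{h-1}=\beta_{h-1}(z_{h-1})+\hE_{h-1}[(1-\chi_h)U_h].
\]
Since $U_{h-1}\le1$, backward induction gives $U_h\le Q_h(z_h)$ for all $h$. For the greedy policy, $Q_h\le1$ implies
\[
Q_{h-1}(z_{h-1})\le\beta_{h-1}(z_{h-1})+\hE_{h-1}Q_h(z_h)\le2\beta_{h-1}(z_{h-1})+\hE_{h-1}[(1-\chi_h)Q_h(z_h)].
\]
Backward induction now gives $Q_h(z_h)\le2U_h$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rec}}

\begin{proof}
We start with the usual martingale argument for maximum likelihood, as in \citet{flambe}. Fix $h$ and $f$. By Lemma~\ref{lem:nce}, the exponential of
\[
\sum_{\cD_h}\Big[\frac{e_{h,f}(z)}4+\frac{\ell(f_h^*)-\ell(f)}2\Big]
\]
is a nonnegative supermartingale in the episode index. By Lemma~\ref{lem:conc}(a), the sum never exceeds $\iota$, except with probability $\exp(-\iota)$.

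Next let $Y_t=\one\{\tau_t=h\}e_{h,f}(z_h^t)$. Condition on the earlier episodes and on episode $t$ up to $z_{h-1}^t$, or up to its end if that comes first. This determines the event $\{\tau_t\ge h\}$. Because the probe is uniform, the conditional mean of $Y_t$ is
\[
\one\{\tau_t\ge h\}\int\PP_{h-1}(s|z_{h-1}^t)\chi_h^t(z_{h-1}^t,s)\frac1A\sum_ae_{h,f}(s,a)\dd s.
\]
By Lemma~\ref{lem:conc}(b), except with probability $\exp(-\iota)$, we have for all $k$
\[
\frac1A\int N_h^k(s)\sum_ae_{h,f}(s,a)\dd s\le2\sum_{t<k}Y_t+2\iota.
\]

A union bound over $h$ and $f$ costs $2H|\cF|\exp(-\iota)=2\delta/3$. On the remaining event take $f=\widehat f_h^k$, whose total loss is at most that of $f_h^*$. We obtain
\begin{equation}\label{eq:in}
\sum_{t<k:\ \tau_t\ge h}e_h^k(z_h^t)\le4\iota,\qquad\int N_h^k(s)\max_ae_h^k(s,a)\dd s\le10A\iota.
\end{equation}
The reverse triangle inequality gives $(\sqrt{\sum x_t}-\sqrt{\sum y_t})^2\le\sum(\sqrt{x_t}-\sqrt{y_t})^2$. Together with \eqref{eq:in} at step $h-1$, or with $e_0^k=0$ if $h=1$, this yields
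\[
\int\Big(\sqrt{N_h^k}-\sqrt{\hN_h^k}\Big)^2\le\sum_{t<k:\ \tau_t\ge h}2e_{h-1}^k(z_{h-1}^t)\le8\iota.
\]
Finally, $\hN\le2N+2(\sqrt N-\sqrt{\hN})^2$ and $e_h^k\le1$ give $\int\hN_h^k\max_ae_h^k\le20A\iota+16\iota\le36A\iota$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:acc}}

\begin{proof}
Fix $\pi$. The stopping test and Lemma~\ref{lem:plan} give $\hP^\pi(\max_hb_h>2^{-i})\le2^i\eta$ for $0\le i<I$. The inequality is trivial for $i=I$. Put $W_h=\min\{1,\max_{j\le h}b_j\}$. Then
\[
\hE^\pi W_H\le2^{-I}+\sum_{i=1}^I2^{-i}\,\hP^\pi(W_H>2^{-i})\le(I+1)\eta.
\]
Let $\tau$ be the first $h$ with $b_h>1$, so that $\hP^\pi(\tau\le H)\le\eta$. For $h<\tau$ we have $W_h\ge b_h$. By Lemma~\ref{lem:chain}(b) and \eqref{eq:key}, the stopped laws are within total variation distance $\sqrt{8(I+1)\eta\theta}$. For any event $E$, the event $E\cap\{\tau=\infty\}$ is determined by the stopped trajectory. Hence
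\[
\hP^\pi(E)-\PP^\pi(E)\le\eta+\sqrt{8(I+1)\eta\theta}=\eta\Big(1+\sqrt{(I+1)/7}\Big)\le2\eta\sqrt I\le\alpha.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:prog}}

\begin{proof}
Condition on the start of episode $k$. Write $i=i_k$, $\tau=\tau_k$ and $\pi=\pi^k$, and drop the other indices $k$. Lemma~\ref{lem:plan} gives
\[
\hP^\pi(\tau\le H)\ge2^i\eta/2=28\cdot2^i\theta.
\]
For $h<\tau$ we have $b_h\le1$, so \eqref{eq:key} gives $\hE^\pi\sum_{h<\tau}e_h(z_h)\le\theta$.

We first discard the transitions whose density the model overestimates. If $x>4y$, then $x\le4(\sqrt x-\sqrt y)^2$. Thus the set $\{s:\hP_h(s|z)>4\PP_h(s|z)\}$ has mass at most $8e_h(z)$ under $\hP_h(\cdot|z)$. The $\hP^\pi$-probability that the transition into step $\tau$ is of this kind is therefore at most $8\theta$. Any other transition into step $\tau$ almost surely satisfies
\[
\hN_\tau(s_\tau)<2^i\kappa\,\hP_{\tau-1}(s_\tau|z_{\tau-1})\le2^{i+2}\kappa\mu_\tau(s_\tau).
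\]
So the event $E=\{\tau\le H,\ \hN_\tau(s_\tau)<2^{i+2}\kappa\mu_\tau(s_\tau)\}$ has $\hP^\pi(E)\ge(28\cdot2^i-8)\theta$. Lemma~\ref{lem:chain}(a) then gives
\[
\PP^\pi(E)\ge(14\cdot2^i-12)\theta.
\]

We next pass from pseudo-counts to true counts. On the set
\[
\mathcal W_h=\big\{s:\hN_h(s)<2^{i+2}\kappa\mu_h(s),\ N_h(s)\ge2^{i+4}\kappa\mu_h(s)\big\}
\]
we have $(\sqrt{N_h}-\sqrt{\hN_h})^2\ge4\kappa\mu_h$. The density of $s_h$ under $\PP^\pi$ is at most $\mu_h$. By \eqref{eq:rec},
\[
\sum_h\PP^\pi(s_h\in\mathcal W_h)\le\frac{8H\iota}{4\kappa}\le\theta.
\]
It follows that
\[
\PP^\pi\big(\tau\le H,\ N_\tau(s_\tau)<2^{i+4}\kappa\mu_\tau(s_\tau)\big)\ge(14\cdot2^i-13)\theta\ge2^i\theta.
\]
Since $N_h^{k+1}(s)-N_h^k(s)=\one\{\tau\ge h\}\PP_{h-1}(s|z_{h-1})\chi_h(z_{h-1},s)$, the left side is the conditional expectation of $2^iG_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

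\begin{proof}
Fix $h$ and a level $i$. For almost every $s$, the sequence $N_h^k(s)$ is nondecreasing with increments at most $\mu_h(s)$. The increments made while $N_h^k(s)<2^{i+4}\kappa\mu_h(s)$ therefore sum to at most $(2^{i+4}\kappa+1)\mu_h(s)\le17\cdot2^i\kappa\mu_h(s)$. Integrating over $s$ and summing over $h$ and $i$ gives
\[
\sum_kG_k\le17I\kappa HC.
\]
Apply Lemma~\ref{lem:conc}(b) to $G_k/H$, with failure probability $\exp(-\iota)\le\delta/3$, and intersect with the event of Lemma~\ref{lem:rec}. The intersection has probability at least $1-\delta$. On it, if $K$ episodes are played, Lemma~\ref{lem:prog} gives
\[
K\theta\le2\sum_{k\le K}G_k+2H\iota\le35I\kappa HC.
\]
Hence $K\le1260\,IH^2CA\iota/\theta^2$. The minimality of $I$ gives $\eta>\alpha/(4\sqrt I)$ and $I=\cO(\log(2/\alpha))$. So $K=\cO(I^2H^2CA\iota/\alpha^2)$, as claimed.

Lemma~\ref{lem:acc} gives the accuracy of the returned model. Returns lie in $[0,H]$, so $|V^\pi-\widehat V^\pi|\le H\alpha$ for all policies and reward functions. An optimal policy of $\hP$ is therefore $2H\alpha$-optimal.
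\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Set
\[
D=C-2,\quad M=\lfloor F/C\rfloor,\quad L=\Big\lfloor\frac H{2g+2}\Big\rfloor,\quad p=\frac1L,\quad\varrho=\frac p{A-1},\quad\gamma=\frac{15\eps}H.
\]
Then $L\ge\max\{1,H/(8g)\}$ and $\gamma\le1/2$. Let $c_0=1/30$. For a large enough absolute constant $c_1$,
\begin{equation}\label{eq:M}
\log M\ge\max\Big\{\frac{\log F}2,\frac2{c_0}\Big\},\qquad\sqrt M\ge\max\Big\{\frac{8LDA\log M}{c_0^2},\frac{LDA}\varrho\Big\}.
\end{equation}

\subsection{Hard Instances}

\noindent\textbf{States and Experts.}
Split $\cS=[0,1)$ into $C$ equal intervals. They are labeled by the \emph{lanes} $0,\dots,D-1$ and the two symbols $+$ and $-$. A state consists of its label and its relative position $x\in[0,1)$ in the interval, called the \emph{context}. Every transition draws a label and then an independent uniform context. The labels $\pm$ are absorbing, and $s_1$ lies in lane $0$. The actions are $0,\dots,A-1$.

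Choose functions $\xi_v(x,a)\in\{0,\pm1\}$ for $v\in[M]$, called \emph{experts}, with the following law under a uniform $x$. The vectors $\xi_v(x,\cdot)$ are independent. Each is zero with probability $1-p$. Otherwise it has a single nonzero entry, with a uniform sign, at a uniform action $a\ne0$. Thus for $a\ne0$, $\xi_v(x,a)$ has mean zero and second moment $\varrho$.

\medskip\noindent\textbf{Transitions and Rewards.}
Step $l(g+1)$ is called \emph{decision $l$}, for $l\in[L]$. At all other steps, action $a$ moves lane $u$ to lane $(Au+a)\bmod D$. Since $A^g\ge D$, the agent can reach any lane before each decision.

Decision $l$ has an unknown lane $u_l$ and an unknown expert $v_l$. Action $0$ keeps the lane. An action $a\ne0$ taken in a lane $u$ is a \emph{bet}. It leads to $+$ with probability
\[
\tfrac12+\gamma\,\one\{u=u_l\}\,\xi_{v_l}(x,a),
\]
and to $-$ otherwise. Rewards vanish at steps $h\le H/2$, which include all decisions. At later steps the reward is $1$ at $+$, $0$ at $-$, and $1/2$ in a lane.

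\medskip\noindent\textbf{Features.}
Let $\psi(s')\in\mathbb R^C$ be $C$ times the indicator vector of the label of $s'$, and let $\phi(z)$ be the distribution of the next label. Each kernel above equals $\psi^\top\phi$, and there are at most $DM+1\le F$ of them. They form $\cF$, with $q\equiv1$ and $m=C$. All densities are at most $C$, so the MDPs are $C$-coverable. Moreover $\|\phi\|_2\le1$, $\|\int\psi y\|_2\le\sqrt C$ for $y:\cS\to[0,1]$, and $\|\psi\|_2=C$. This gives the standard normalization for $d=C$ and, after padding with zeros, the pointwise one for $d\ge C^2$.

\subsection{Reduction to One Decision}

Let $\omega_{l,u}^\pi(x,a)$ be the probability that $\pi$ is in lane $u$ at decision $l$ and plays $a$, given that the context there is $x$. It does not depend on the unknown parameters, because they affect a trajectory only after a bet. Define
\[
R_l^\pi(u,v)=\int_0^1\sum_a\omega_{l,u}^\pi(x,a)\xi_v(x,a)\dd x.
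\]
Then
\[
V^\pi=\lceil H/2\rceil\Big(\frac12+\gamma\sum_lR_l^\pi(u_l,v_l)\Big).
\]
The experts are orthogonal in $L^2([0,1)\times\cA)$ with squared norm $p$, and $\sum_a\omega_{l,u}^\pi(x,a)\le1$. Therefore
\begin{equation}\label{eq:bessel}
R_l^\pi(u,v)\le p/2,\qquad\sum_vR_l^\pi(u,v)^2\le p,
\end{equation}
the second by Bessel's inequality. Consider the policy that visits each $u_l$ and bets exactly when $\xi_{v_l}(x,\cdot)$ has an entry $+1$, playing that action. It achieves $\sum_lR_l=1-(1-p/2)^L>0.39$.

Draw the pairs $(u_l,v_l)$ independently and uniformly. Let $\widehat\pi$ be the output of a learner that uses $n$ episodes, where
\[
n\le c_0^2LDn_0,\qquad n_0=\frac{c_0\log M}{18\varrho\gamma^2}.
\]
For a small enough $c$, this covers the budget in the theorem. Define the score
\[
S_l=2L\max\{R_l^{\widehat\pi}(u_l,v_l),0\}\in[0,1].
\]
We will prove that
\begin{equation}\label{eq:goal}
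\frac1L\sum_l\EE S_l\le6c_0=\frac15.
\end{equation}
Given \eqref{eq:goal}, Markov's inequality shows that $\sum_lR_l^{\widehat\pi}(u_l,v_l)<1/4$ with probability at least $3/5$. In that case the suboptimality exceeds $0.14\gamma H/2>\eps$. Some member of the family then has failure probability at least $3/5$, which proves the theorem.

An episode contains at most one bet. By Markov's inequality, the probability of more than $c_0Dn_0$ bets at decision $l$, averaged over $l$, is at most $c_0$. For a given $l$, modify the learner so that it stops betting just before it would exceed this number. This changes $\EE S_l$ by at most the probability of that event. Hence \eqref{eq:goal} follows from the next lemma.

\subsection{Analysis of One Decision}

\begin{lemma}
Fix $l$ and the parameters of the other decisions. If the learner always makes at most $c_0Dn_0$ bets at decision $l$, then $\EE S_l\le5c_0$.
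\end{lemma}

\begin{proof}
Let $P_0$ be the law of the interaction and the output when all bets at decision $l$ are fair. Let $T_u$ be the number of these bets made in lane $u$. By the assumption on the learner,
\begin{equation}\label{eq:null}
\frac1D\sum_uP_0(T_u>n_0)\le c_0.
\end{equation}
Fix $u$. Let $P_v$ be the law when $(u_l,v_l)=(u,v)$, and put $S(v)=2L\max\{R_l^{\widehat\pi}(u,v),0\}$.

\medskip\noindent\emph{Step 1: stopped likelihood ratios.}
Let $x_t$ and $a_t$ be the context and the action at decision $l$ of episode $t$. Let $J_t$ indicate that this action is one of the first $\lfloor n_0\rfloor$ bets in lane $u$ at decision $l$, and let $o_t\in\{\pm1\}$ be its outcome. Starting from $\Lambda_{v,0}=1$, define
\[
w_{v,t}=\Lambda_{v,t-1}\one\{\Lambda_{v,t-1}\le\sqrt M\},\qquad\Lambda_{v,t}=\Lambda_{v,t-1}+2\gamma J_tw_{v,t}\,\xi_v(x_t,a_t)\,o_t.
\]
Under $P_0$ this is a martingale with values in $[0,2\sqrt M]$. Let $P_v'$ be the law with density $\Lambda_v=\Lambda_{v,n}$ with respect to $P_0$. Under $P_v'$, bets are biased as under $P_v$ until $\lfloor n_0\rfloor$ of them have been made in lane $u$ or the ratio exceeds $\sqrt M$. Afterwards they are fair. So $P_v$ and $P_v'$ agree on subsets of $\{T_u\le n_0,\ \Lambda_v\le\sqrt M\}$, and
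\begin{equation}\label{eq:three}
\EE_vS(v)\le\EE_v'S(v)+P_v'(T_u>n_0)+P_v'(\Lambda_v>\sqrt M).
\end{equation}
We bound the average over $v$ of each term.

The weights $w_{v,t}$ are determined by the earlier episodes, so they are independent of $x_t$. They satisfy $\EE_0w_{v,t}^2\le\sqrt M$. Hence, if the functions $\zeta_v(x)$ are independent and centered under a uniform $x$, with variance at most $\varrho$, then
\begin{equation}\label{eq:var}
\EE_0\Big(\frac1M\sum_vw_{v,t}\zeta_v(x_t)\Big)^2\le\frac\varrho{\sqrt M}.
\end{equation}

\medskip\noindent\emph{Step 2: the score.}
By Cauchy--Schwarz, $\EE_0\Lambda_v^2\le2\sqrt M$, \eqref{eq:bessel} and \eqref{eq:M},
\[
\frac1M\sum_v\EE_0[\Lambda_vS(v)]\le\frac1M\sqrt{2M^{3/2}}\sqrt{4L^2p}=\Big(\frac{8L}{\sqrt M}\Big)^{1/2}\le c_0.
\]

\medskip\noindent\emph{Step 3: the number of bets.}
Let $\bar\Lambda=M^{-1}\sum_v\Lambda_v$. Its martingale increments are orthogonal. Bound the square of each increment by the sum over all possible actions $a\ne0$, and apply \eqref{eq:var} with $\zeta_v=\xi_v(\cdot,a)$. This gives
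\[
\EE_0(\bar\Lambda-1)^2\le\frac{4\gamma^2nA\varrho}{\sqrt M}\le\frac{LDA\log M}{\sqrt M}\le c_0^2.
\]
Therefore $M^{-1}\sum_vP_v'(T_u>n_0)\le P_0(T_u>n_0)+c_0$.

\medskip\noindent\emph{Step 4: the likelihood ratio.}
The Kullback--Leibler divergence of $\mathrm{Ber}(1/2+y)$ from $\mathrm{Ber}(1/2)$ is at most $4y^2$. By the chain rule and a change of measure,
\[
\EE_v'\log\Lambda_v\le4\gamma^2\sum_t\EE_0\big[J_tw_{v,t}\,\xi_v(x_t,a_t)^2\big].
\]
For $a\ne0$ put $\Delta_t(a)=M^{-1}\sum_vw_{v,t}(\xi_v(x_t,a)^2-\varrho)$. Using $y\le\varrho+y^2/(4\varrho)$, we have
\[
\frac{J_t}M\sum_vw_{v,t}\,\xi_v(x_t,a_t)^2\le\frac{\varrho J_t}M\sum_vw_{v,t}+\varrho J_t+\frac1{4\varrho}\sum_{a\ne0}\Delta_t(a)^2.
\]
Now $\sum_tJ_t\le n_0$, and $\sum_t\EE_0[J_tw_{v,t}]\le\EE_v'\sum_tJ_t\le n_0$. Applying \eqref{eq:var} to $\Delta_t(a)$ and then \eqref{eq:M}, we obtain
\[
\frac1M\sum_v\EE_v'\log\Lambda_v\le8\gamma^2\varrho n_0+\frac{\gamma^2nA}{\sqrt M}\le9\gamma^2\varrho n_0=\frac{c_0}2\log M.
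\]
The negative part of $\log\Lambda_v$ has $P_v'$-expectation at most $\sup_{y>0}y\log(1/y)\le1$. Markov's inequality for the positive part gives
\[
\frac1M\sum_vP_v'(\Lambda_v>\sqrt M)\le c_0+\frac2{\log M}\le2c_0.
\]

Substituting Steps 2--4 into \eqref{eq:three} gives $M^{-1}\sum_v\EE_vS(v)\le4c_0+P_0(T_u>n_0)$. Averaging over $u$ and using \eqref{eq:null} proves the lemma.
\end{proof}

\section{Other Supporting Lemmas}

Both lemmas in this section are standard. The first uses the barycentric spanners of \citet{ak}.

\begin{lemma}\label{lem:cov}
Under Assumption~\ref{as:rank} the model is $d$-coverable. Under the pointwise normalization it is $\sqrt d$-coverable.
\end{lemma}

\begin{proof}
Take $\mu_1=1$. For $h\ge2$, the densities $\PP_{h-1}(\cdot|z)$ span a subspace of $L^1$ of dimension $d'\le d$. Their closure is compact and consists of probability densities. Choose $p_1,\dots,p_{d'}$ in the closure to maximize the absolute determinant in some basis. By Cramer's rule, each $\PP_{h-1}(\cdot|z)$ is a combination of the $p_j$ with coefficients in $[-1,1]$. So $\mu_h=\sum_jp_j$ works. Under the pointwise normalization, Cauchy--Schwarz allows $\mu_h\equiv\sqrt d$.
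\end{proof}

\begin{lemma}\label{lem:conc}
Let $\iota>0$. Each of the following holds with probability at least $1-\exp(-\iota)$.
\begin{enumerate}
\item[(a)] A nonnegative supermartingale that starts at $1$ never exceeds $\exp(\iota)$.
\item[(b)] For $Y_t\in[0,1]$ adapted to a filtration $(\mathcal G_t)$, we have $\sum_{t\le n}\EE[Y_t|\mathcal G_{t-1}]\le2\sum_{t\le n}Y_t+2\iota$ for all $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Ville's inequality. Since $\exp(-y)\le1-y/2$ on $[0,1]$, the process $\exp\sum_{t\le n}\big(\EE[Y_t|\mathcal G_{t-1}]/2-Y_t\big)$ is a supermartingale, and (b) follows from (a).
\end{proof}

\end{document}
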